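# The Optimal Utility-Privacy Trade-off of Truth Discovery for Crowd Sensing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Truth discovery estimates the values of $N$ objects from the readings of $S$ users of unknown quality. Li et al. (2018) studied this task under local differential privacy, with Gaussian errors whose variances are exponential with rate $\lambda_1$. Their trade-off theorem gives approximate privacy, at an error level that does not decrease with $S$. In this paper, we determine the optimal trade-off in their model under pure $\epsilon$-privacy of each reading, for $\epsilon\le1$. With $L=\min\{\epsilon N,\ln(S\epsilon^2)\}$, the best mean absolute error has order $1/(\epsilon\sqrt{\lambda_1S(1+L)})$. Two rounds attain it, and the lower bound allows arbitrary interaction. As $L\to\infty$, the optimum is within 7% of $\coth(\epsilon/2)/\sqrt{\lambda_1SL}$, and this expression is asymptotically exact when $\epsilon\to0$ or there are enough objects. We also show, under a mild condition on the range of the values, that every one-round mechanism loses a factor of order $\sqrt L$, however the server weights the users.

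## 1 Introduction

A crowd sensing system asks many people to measure the same objects with their own devices. Some devices are much more precise than others. Truth discovery methods exploit this by learning a weight for each user from the data and aggregating the readings with these weights.

**Privacy Concerns.** Readings can be sensitive, and the server may not be trusted. Li et al. [1] let each user add Gaussian noise with a private random variance, after which the server runs truth discovery. Their main result (Theorem 4.9) combines $(\epsilon,\delta)$-local differential privacy with error below $\alpha$ with probability $1-\beta$. The privacy guarantee needs $\delta>0$ and covers only pairs of nearby readings. The utility proof needs $\alpha$ to be at least of order $\sqrt{(1+c)/\lambda_1}$, where $c$ is the noise level. This is the error of a single perturbed reading, whatever the size of the crowd.

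Much more is known when all users have the same variance $\sigma^2$. Error of order $\sigma/(\epsilon\sqrt S)$ is then achievable [3], and the efficient estimator of [4] has asymptotic mean absolute error $\sigma\coth(\epsilon/2)/\sqrt S$. These results do not say how much can be gained from differences in quality that must themselves be learned privately.

**Proposed Mechanism.** A small group of users first provides rough estimates of the truths. Every other user compares these estimates with their own readings and privately selects a weight. The user then sends weighted, randomized signs of the residuals, or abstains. The abstention rule makes false claims of high precision very rare. It shares one privacy budget with the signs instead of taking a separate part, which is what gives the optimal constant.

**Contributions.** Let $L=\min\{\epsilon N,\ln(S\epsilon^2)\}$.

- We give a two-round mechanism with $\delta=0$ that protects arbitrary real readings. Its error is smaller, by a factor of order $\sqrt L$, than the optimum for identical users with the same mean variance.
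- We prove a matching lower bound for all interactive protocols. It gives the optimal order for every $N$, and the exact leading constant when $\epsilon\to0$ or $N\ge\frac{8}{7\epsilon}\ln(S\epsilon^2)$, as $L\to\infty$.
- We find the optimal order for one round. It shows that perturbing first and weighting afterwards cannot obtain this gain.

Section 2 defines the problem and Section 3 describes the mechanism. Section 4 contains the analysis and the main result, Theorem 4.9. Section 5 discusses related work and Section 6 concludes.

## 2 Problem Definition

There is a *server* and there are $S$ *users*. The truths form an unknown vector $\theta\in[-R,R]^N$. As in [1], the $s$-th user holds the row $x^s$ with entries
$$x_n^s=\theta_n+\sigma_sg_n^s,\qquad \sigma_s^2\sim\mathrm{Exp}(\lambda_1),\quad g_n^s\sim\mathcal N(0,1),$$
where all $\sigma_s$ and $g_n^s$ are independent. The parameters $\lambda_1$ and $R$ are public. No party is told any $\sigma_s$.

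A *protocol* produces a transcript $z$, which begins with the server's random seed. In each of finitely many steps, the server calls on a user, who answers from their row, their private coins and the transcript so far. A user may be called repeatedly. The output $\hat\theta$ is a function of $z$. In a *one-round* protocol, each user sends one message and sees only the seed beforehand.

**Definition 2.1 (Privacy).** A protocol is $\epsilon$-locally differentially private ($\epsilon$-LDP) if replacing any one reading by any real number changes the density of the transcript by a factor of at most $e^\epsilon$.

The protected unit is one reading, as in [1]. Sun et al. [2] call this notion cell LDP.

**Definition 2.2 (Utility).** Let $\mathrm{MAE}=\frac1N\sum_n|\hat\theta_n-\theta_n|$. A protocol has $(\alpha,\beta)$-utility if $\Pr\{\mathrm{MAE}\ge\alpha\}\le\beta$ for every $\theta\in[-R,R]^N$.

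Li et al. measure the distance to a non-private aggregate. We measure the distance to the truth, since otherwise a constant aggregator would be perfect. If a non-private method has $(\alpha_0,\beta_0)$-utility, our guarantee gives distance below $\alpha+\alpha_0$ to its output with probability $1-\beta-\beta_0$.

*Problem Definition.* For fixed $\beta\in(0,1)$, find the infimum $\alpha^*$ of all $\alpha$ for which some $\epsilon$-LDP protocol has $(\alpha,\beta)$-utility. Find also the infimum $\alpha_1^*$ over one-round protocols.

Throughout, $g$ is standard normal, $\tau=1/\sigma$, and
$$T=S\epsilon^2,\qquad t=\tanh(\epsilon/2),\qquad \kappa=\mathbb E|g|=\sqrt{2/\pi},$$
$$L=\min\{\epsilon N,\ln T\},\qquad L'=\min\{(1-\epsilon/8)\epsilon N,\ln T\}.$$

**Assumption 2.3.** $0<\epsilon\le1$, $T\ge3$, and $1\le R\sqrt{\lambda_1}\le\exp(T^{1/3})$.

Rescaling the readings reduces the problem to $\lambda_1=1$. We use this normalization in all algorithms and proofs, and restore $\lambda_1$ in Theorem 4.9.

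## 3 Methodology

In this section, we first explain where the gain from weighting comes from, and then present the mechanism.

### 3.1 Truth Discovery

A user's information about a truth is proportional to $\tau^2$. For $W\ge1$,
$$\mathbb E[\tau^2;\,1\le\tau\le W]=\int_{W^{-2}}^1\frac{e^{-v}}v\,dv\in[\ln W^2-1,\ \ln W^2].\tag{1}$$
Thus every scale of precision contributes about equally, although precise users are rare.

Privacy limits the usable scales in two ways. A class with fewer than $1/\epsilon^2$ members cannot be heard through the randomization. A class of frequency below $e^{-\epsilon N}$ is outnumbered by ordinary users who send the same messages. These limits correspond to the two terms of $L$.

### 3.2 Proposed Mechanism

The first component locates the truths without weights. It is a trigonometric version of the multiscale search in [3].

**Algorithm 1: Rough Estimation**

**Input:** $S_1$ users. **Output:** $\tilde\theta$.

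1. Let $K=\max\{1,\lceil\log_2R\rceil\}$. Form two groups of $\lfloor S_1/4\rfloor$ users for level $0$, and two groups of $\lfloor S_1/(4K)\rfloor$ users for each level $j=1,\dots,K$. If a group is empty, return $0$.
2. For each $n$, a user at level $j$ sends an independent random sign. Its mean is $t\cos(2^{-j}x_n^s)$ in the first group and $t\sin(2^{-j}x_n^s)$ in the second.
3. For each $n$, let $\zeta_j$ have the two group averages as its real and imaginary parts. Start at $0$. For $j=K,\dots,0$, move to the nearest point of $2^j(\arg\zeta_j+2\pi\mathbb Z)$. Clip the result to $[-R,R]$ to obtain $\tilde\theta_n$.

The second component has a parameter $\eta\in(0,1/20]$ and is used when $L\ge2/\eta^2$. Let $m_0$ be the median of $|g|$, and put
$$\epsilon_0=\eta\epsilon,\quad \epsilon_1=(1-\eta)\epsilon,\quad p=\frac{e^{\epsilon_1}}{1+e^{\epsilon_1}},\quad \Lambda=(1-7\eta)L',\quad W=e^{\Lambda/2}.$$
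Let $N_0=\lceil2\ln T/\epsilon\rceil$. If $N<2N_0$, all objects form one block. Otherwise we divide them into blocks with sizes in $[N_0,2N_0)$. Every block size $B$ satisfies
$$L\le\epsilon B\le6\ln T,\qquad L'\le(1-\epsilon/8)\epsilon B.\tag{2}$$

**Algorithm 2: Truth Discovery with Checked Weights**

**Input:** $N$ objects, $S$ users. **Output:** $\hat\theta$.

1. The server runs Algorithm 1 on $\lceil\eta S\rceil$ users and publishes $\tilde\theta$. Each of the other $S_2$ users performs Steps 2–4 independently on each block, with residuals $u_n=x_n^s-\tilde\theta_n$.
2. *Weight.* Draw $\ln w\in[0,\ln W]$ with density proportional to
$$\exp\left(-\tfrac{\epsilon_0}2\,\big|\#\{n:w|u_n|\le m_0\}-B/2\big|\right).$$
3. *Signs.* Independently for each $n$, let $y_n=\operatorname{sign}(u_n)$ with probability $p$, and $y_n=-\operatorname{sign}(u_n)$ otherwise, where $\operatorname{sign}(0)=1$. Let $A$ be the number of signs kept.
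4. *Check.* Let $Q=\#\{n:w|u_n|>1/\eta\}$, and draw $U$ uniformly from $[2\eta B,3\eta B]$. Send $r=wy$ with probability
$$(1-\eta)\min\{1,\ e^{\epsilon_1(pB+U-A-Q)}\},$$
and send $r=0$ otherwise.
5. The server returns $\hat\theta_n=\tilde\theta_n+(S_2J)^{-1}\sum_sr_n^s$.

Here $J=\mathbb E_0[\tau g_nr_n]$, where $\mathbb E_0$ refers to a random user with residuals $u_n=\sigma g_n$. This constant depends only on the block size and the public parameters.

*Example: An ordinary user draws a very large weight by chance in Step 2. Almost all of this user's residuals are too large for that weight, so $Q$ is close to $B$ and the report is almost certainly withheld. A precise user with the same weight has small $Q$ and reports with probability close to $1-\eta$.*

Each user speaks once, and users never communicate with each other.

## 4 Theoretical Analysis

In this section, we analyze utility and privacy, and then prove that the resulting trade-off is optimal. Assumption 2.3 is always in force. We write $C$ for absolute constants and $C_\eta$ for constants depending only on $\eta$. Limits are taken as $L\to\infty$ with $\eta$ and $\beta$ fixed, uniformly in the other parameters. Note that $\epsilon/3\le t\le\epsilon/2$ and $7L/8\le L'\le L$.

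### 4.1 Utility Analysis

**Theorem 4.1.** *For every $\theta\in[-R,R]^N$:*

*(i) Algorithm 1, run on at least $\eta S$ users, satisfies $\mathbb E(\tilde\theta_n-\theta_n)^2\le C_\eta/T$ for each $n$.*

*(ii) Algorithm 2 satisfies $\mathrm{MAE}\le(1+C\eta)/(t\sqrt{SL'})$ with probability $1-o(1)$.*

Part (i) is proved in Appendix A. For part (ii), we need a lemma about a single report on one block. Let $V=\mathbb E_0[r_n^2]$.

**Lemma 4.2.** *We have $\mathbb E[r_n\mid u]=\operatorname{sign}(u_n)G(u)$, where $G$ depends only on $|u_1|,\dots,|u_B|$, takes values in $[0,tW]$, and changes by at most $2\epsilon tW$ when one entry changes. For large $L$,*
$$J\ge(1-4\eta)\kappa t\Lambda,\qquad V\le(1+3\eta)\Lambda.$$

*Proof.* **The function $G$.** Let $A'$ count the kept signs other than the $n$-th. Given $u$ and $w$, the mean of $r_n$ is $\operatorname{sign}(u_n)\,w\,\gamma(Q)$, where
$$\gamma(j)=(1-\eta)\,\mathbb E\,\psi(pB+U-A'-j),$$
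$$\psi(v)=p\min\{1,e^{\epsilon_1(v-1)}\}-(1-p)\min\{1,e^{\epsilon_1v}\}.$$
The function $\psi$ is zero for $v\le0$, increases on $[0,1]$, and equals $2p-1\in[(1-\eta)t,t]$ for $v\ge1$. Hence $0\le\gamma\le t$. By the law of large numbers for $A'$,
$$\gamma(j)\ge(1-o(1))(1-\eta)^2t\qquad\text{for }j\le\eta B.\tag{3}$$
Shifting $U$ by one changes its law by $1/(\eta B)$ in total variation, so $|\gamma(j+1)-\gamma(j)|\le t/(\eta B)\le\epsilon t$.

Put $G(u)=\mathbb E[w\gamma(Q)\mid u]$. Changing one entry changes $Q$ by at most one for each $w$. It changes the law of $w$ by at most $e^{\epsilon_0}-1\le\epsilon$ in total variation. This proves the claims about $G$.

**Accuracy of the weight.** From now on $u_n=\sigma g_n$. We claim that, uniformly over $1\le\tau\le W$,
$$\Pr\{|\ln(w/\tau)|>\eta\mid\sigma\}=o(1).\tag{4}$$
Let $F$ be the distribution function of $|g|$. Choose $a,b>0$, depending on $\eta$, so that $|F(m_0e^v)-1/2|$ is at least $4a$ for $|v|\ge\eta$ and at most $a$ for $|v|\le b$. With probability $1-o(1)$, the empirical distribution function of the $|g_n|$ is uniformly within $a$ of $F$.

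On that event, the absolute value in Step 2 is at least $3aB$ when $|\ln(w/\tau)|>\eta$. It is at most $2aB$ on a subinterval of $[0,\ln W]$ of length $b$. So an inaccurate weight has probability at most $b^{-1}\ln W\cdot e^{-a\eta\epsilon B/2}$. This is $o(1)$ because $\ln W\le L\le\epsilon B$.

**The bound on $J$.** Fix $\tau\in[1,W]$. Since $\Pr\{|g|>1/(2\eta)\}\le4\eta^2\le\eta/2$, with probability $1-o(1)$ at most $\eta B$ of the $|g_n|$ exceed $1/(2\eta)$. Together with (4), this gives $Q\le\eta B$ and $w\ge e^{-\eta}\tau$ with probability $1-o(1)$. The integrand in $J=\mathbb E_0[\tau|g_n|w\gamma(Q)]$ is nonnegative. Therefore (1) and (3) give
$$J\ge(1-o(1))e^{-\eta}(1-\eta)^2\kappa t(\Lambda-1)\ge(1-4\eta)\kappa t\Lambda.$$

**The bound on $V$.** We split $V=\mathbb E_0[w^2;\,r\ne0]$ into cases.

Suppose first that $w>\tau/\eta^2$. Then $Q\ge B-Z$, where $Z=\#\{n:|g_n|<\eta\}$. We have $\mathbb Ee^{\epsilon_1Z}\le e^{2\eta\epsilon B}$, and Hoeffding's lemma gives $\mathbb Ee^{\epsilon_1(pB-A)}\le e^{\epsilon^2B/8}$. As $A$ and $Z$ are independent,
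$$\Pr\{w>\tau/\eta^2,\ r\ne0\}\le\mathbb Ee^{\epsilon_1(pB-A+3\eta B-B+Z)}\le e^{-(1-\epsilon/8-6\eta)\epsilon B}\le W^{-2}.$$
The last step uses (2) and $6\eta\le7\eta(1-\epsilon/8)$. This case contributes at most $1$.

Now suppose that $w\le\tau/\eta^2$. Users with $\tau>W$ contribute at most $W^2\Pr\{\sigma^2<W^{-2}\}\le1$. Users with $\tau<1$ contribute at most $\eta^{-4}$. By (1) and (4), the others contribute at most $(e^{2\eta}+o(1)\eta^{-4})\Lambda$. The total is at most $(1+3\eta)\Lambda$ for large $L$. ∎

*Proof of Theorem 4.1(ii).* Fix a block. Let $h$ be the restriction of $\theta-\tilde\theta$ to it, so that $u_n=h_n+\sigma g_n$. Put $d=\epsilon\|h\|_1$ and $D_n=|h_n|+d$. Part (i) and (2) give $\mathbb ED_n^2\le C_\eta(\ln T)^2/T$. Also $W^2\le T^{1-7\eta}$. Write
$$\hat\theta_n-\theta_n=\left(\frac{\mathbb E[r_n\mid h]}J-h_n\right)+\frac{\sqrt{\Lambda/S_2}}J\,\xi_n,\qquad \xi_n=\frac{\sum_s(r_n^s-\mathbb E[r_n\mid h])}{\sqrt{S_2\Lambda}}.\tag{5}$$

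**Bias.** Fix $\sigma$ and the residuals other than $u_n$. Let $f(a)$ be the mean of $\operatorname{sign}(u_n)G(u)$ when $u_n=a+\sigma g$. Then $f(0)=0$. Differentiating the Gaussian density gives
$$f'(0)=\tau\,\mathbb E[|g|G],\qquad |f'|\le tW\tau,\qquad |f''|\le2tW\tau^2.$$
Hence $|f(h_n)-h_nf'(0)|\le2tW\tau|h_n|\min\{1,\tau|h_n|\}$.

Each other residual $u_m$ can be coupled with an $\mathcal N(0,\sigma^2)$ variable so that they differ with probability at most $\tau|h_m|$. By Lemma 4.2, centering all these residuals changes the mean of $f'(0)$ by at most $tW\tau\min\{1,2\tau d\}$. After centering and averaging over $\sigma$, that mean is $J$. Therefore
$$|\mathbb E[r_n\mid h]-Jh_n|\le4tW|h_n|\,\mathbb E_\sigma[\tau\min\{1,\tau D_n\}]\le4\Gamma(\eta/2)\,tW|h_n|D_n^{1-\eta},$$
where we used $\min\{1,v\}\le v^{1-\eta}$ and $\mathbb E\tau^{2-\eta}=\Gamma(\eta/2)$. For large $L$ we have $J\ge t$. By Cauchy–Schwarz, the first term of (5) then has mean absolute value at most
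$$C_\eta T^{-1/2-3\eta}\ln T=o\big((TL)^{-1/2}\big).$$

**Fluctuation.** The report is $\epsilon$-LDP by Theorem 4.3 below. Given $\sigma$, moving the mean of $u_m$ from $0$ to $h_m$ therefore changes the density of the report by a factor of at most
$$1+(e^\epsilon-1)\tau|h_m|/\sqrt{2\pi}\le e^{\epsilon\tau|h_m|}.$$
Moving all the means changes it by a factor of at most $e^{\tau d}$, which is $1+o(1)$ when $\sigma\ge T^\eta d$. The other values of $\sigma$ have probability at most $T^{2\eta}d^2$, and $\mathbb E[W^2T^{2\eta}d^2]=o(1)$.

Under $\mathbb E_0$, sign symmetry makes the entries of $r$ centered and uncorrelated. It follows that, for $n\ne m$, the conditional covariance matrix of $(\xi_n,\xi_m)$ given $h$ differs from $(V/\Lambda)\mathrm{Id}$ by $o(1)$ in mean.

Given $h$, the summands of $\xi$ are independent and have entries bounded by $2W/\sqrt{S_2\Lambda}=o(1)$. Consider any sequence of parameters with $L\to\infty$ and $V/\Lambda\to v$. By the Lindeberg theorem, $(\xi_n,\xi_m)$ converges in law to $\mathcal N(0,v\,\mathrm{Id})$. Its second moments also converge, so its squared norm is uniformly integrable. Since $V/\Lambda$ is bounded, we obtain, uniformly,
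$$\mathbb E|\xi_n|=\kappa\sqrt{V/\Lambda}+o(1),\qquad \mathbb E|\xi_n\xi_m|=\kappa^2V/\Lambda+o(1),\qquad \mathbb E\xi_n^2\le C.$$
As $B\to\infty$, the block average of $|\xi_n|$ is within $o(1)$ of $\kappa\sqrt{V/\Lambda}$ in mean square.

We now average (5) over all blocks and apply Lemma 4.2. Up to a remainder of mean $o((TL)^{-1/2})$,
$$\mathrm{MAE}\le\frac{\sqrt{1+3\eta}}{(1-4\eta)\,t\sqrt{S_2\Lambda}}.$$
Markov's inequality completes the proof. ∎

The theorem shows that the error vanishes as the crowd grows. It also shows that additional objects improve the accuracy on each object, until $N$ reaches order $\ln T/\epsilon$.

### 4.2 Privacy Analysis

**Theorem 4.3.** *Algorithms 1 and 2 are $\epsilon$-LDP.*

*Proof.* Each user speaks once, so it suffices to consider one message given the earlier ones. In Algorithm 1, a reading affects one sign, whose probabilities change by a factor of at most $(1+t)/(1-t)=e^\epsilon$.

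In the second round of Algorithm 2, a reading affects one block. The count in Step 2 changes by at most one, so the density of $w$ changes by a factor of at most $e^{\epsilon_0}$. Now fix $w$.

Step 3 produces a given $y$ with probability $(1-p)^Be^{\epsilon_1A}$, where $A$ is the number of agreements between $y$ and $\operatorname{sign}(u)$. Thus
$$\Pr\{r=wy\mid u,w\}=(1-\eta)(1-p)^B\ \mathbb E_U\exp\big(\epsilon_1\min\{A,\ pB+U-Q\}\big).\tag{6}$$
Changing one reading changes each of $A$ and $Q$ by at most one. The minimum then changes by at most one, and (6) by a factor of at most $e^{\epsilon_1}$.

It remains to consider $r=0$. The number of kept signs is binomial whatever $u$ is, so the probability of abstaining depends on $u$ only through $Q$. A unit change in $Q$ amounts to a unit shift of $U$, and changes this probability by at most $1/(\eta B)$. The probability is at least $\eta$, so the ratio is at most $1+1/(\eta^2B)\le1+\epsilon/2\le e^{\epsilon_1}$.

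The pair $(w,r)$ is therefore private with parameter $\epsilon_0+\epsilon_1=\epsilon$, and so is $r$. ∎

Equation (6) explains why the check involves $A$. The signs and the check enter through a minimum, so both operate with budget $\epsilon_1$ at a total cost of $\epsilon_1$. The proof makes no assumption on the distribution of the readings.

### 4.3 Utility-Privacy Trade-off

We next bound the utility of an arbitrary protocol. Give the $\theta_n$ independent priors with density $\cos^2(\pi x/2)$ on $[-1,1]$. In this subsection, $\eta$ is any number in $(0,1)$.

**Theorem 4.4.** *Under this prior, every $\epsilon$-LDP protocol satisfies the following.*

*(i) For some $c_\eta>0$ depending only on $\eta$, $\Pr\{\mathrm{MAE}<c_\eta/\sqrt{T(1+L)}\}\le2\eta$.*

*(ii) For each fixed $a<1$, $\Pr\{\mathrm{MAE}\le a/(t\sqrt{SL})\}=o(1)$, uniformly over protocols.*

The proof uses four lemmas. The first two are proved in Appendix B. Lemma 4.5 is the continuous form of the dual certificate of Kalinin and Steinberger [4].

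**Lemma 4.5.** *Let $q>0$ satisfy $\sup q\le e^\epsilon\inf q$, and write $\mathbb E_q[\,\cdot\,]=\mathbb E[\,\cdot\,q(g)]/\mathbb Eq(g)$. Then*
$$|\mathbb E_qg|\le\epsilon,\qquad|\mathbb E_q(g^2-1)|\le2\epsilon,\qquad(\mathbb E_qg)^2\le t^2\,\mathbb E_q[2\kappa|g|-\kappa^2].$$

**Lemma 4.6.** *Let $f$ be a $C^2$ density on a compact interval, positive inside and zero at both ends. For $I>0$, put $\Delta=\int(-(\ln f)''/I-1)_+f$. For all $a\in\mathbb R$ and $M>0$,*
$$\int\min\{\sqrt I|x-a|,M\}f(x)\,dx\ge\mathbb E\min\{|g|,M\}-\omega_M(\Delta),$$
*where $\omega_M$ is a bounded function that depends only on $M$ and tends to $0$ at $0$.*

Let $\nu$ be the law of the transcript on the all-zero data set. Grouping the conditional densities of the messages by sender, we can write the density of the transcript with respect to $\nu$ as
$$\prod_sq_s(z,x^s),\qquad q_s(z,0)=1.\tag{7}$$
By privacy, $q_s$ changes by a factor of at most $e^\epsilon$ when one entry changes, and at most $e^{\epsilon N}$ when the whole row changes. By (7), the users are independent given $(z,\theta)$.

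Fix an object $n$ and put $\sigma_{\rm lo}^2=\eta^2/T$. In the *modified experiment*, the $n$-th reading of every user with $\sigma_s<\sigma_{\rm lo}$ is replaced by $0$ before the protocol runs. We write $\mathbb E'$ for expectations in this experiment.

**Lemma 4.7.** *The laws of $(\theta,z)$ in the two experiments are within $\eta/2$ in total variation.*

*Proof.* Condition on $\theta$ and all the variances. By (7), the likelihood ratio of the original experiment to the modified one is a product of factors $\rho_s(z)\in[e^{-\epsilon},e^\epsilon]$, one for each modified user. Restoring only user $s$ gives a probability distribution, so $\mathbb E'\rho_s=1$. Hoeffding's lemma gives $0=\ln\mathbb E'\rho_s\le\mathbb E'\ln\rho_s+\epsilon^2/2$.

Each modified user thus adds at most $\epsilon^2/2$ to the Kullback–Leibler divergence. Their expected number is at most $S\sigma_{\rm lo}^2=\eta^2/\epsilon^2$. Convexity and Pinsker's inequality give the claim. ∎

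**Lemma 4.8.** *In the modified experiment, let $f$ be the posterior density of $\theta_n$ given $z$ and the other truths $\theta_{-n}$. Put $H=-(\ln f)''(\theta_n)$ and $I=(1+\eta)\kappa^2t^2SL$. Then $\mathbb E'(H-I)_+\le C_\eta T$.*

*Proof.* Let $\ell_s$ be the average of $q_s(z,\cdot)$ over the modified row of user $s$, for fixed $z$ and $\theta$. Then $f$ is proportional to the prior times $\prod_s\ell_s$. Differentiating in $\theta_n$ gives
$$m_s:=\ell_s'/\ell_s=\mathbb E'[\tau_sg_n^s;\ \sigma_s\ge\sigma_{\rm lo}\mid z,\theta],$$
$$k_s:=\ell_s''/\ell_s=\mathbb E'[\tau_s^2((g_n^s)^2-1);\ \sigma_s\ge\sigma_{\rm lo}\mid z,\theta].$$
Differentiation under the integrals is valid because $q_s$ is bounded and only $\sigma_s\ge\sigma_{\rm lo}$ contributes. Thus
$$H=\tfrac{\pi^2}2\sec^2(\pi\theta_n/2)+\sum_sm_s^2-\sum_sk_s.$$
The first term has mean $\pi^2$. Given $z$, $\theta$, a value $\sigma_s\ge\sigma_{\rm lo}$ and the user's other readings, the law of $g_n^s$ has the form in Lemma 4.5. We use this for each remaining term.

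**The terms $k_s$.** The identity $\int\prod_s\ell_s\,d\nu=1$ remains true if every user is given a separate value of $\theta_n$. Differentiating twice in each of two users' values shows that $\mathbb E'[k_sk_{s'}]=0$ for $s\ne s'$. Hence
$$\mathbb E'\Big(\sum_sk_s\Big)^2\le4S\epsilon^2\,\mathbb E[\tau^4;\ \sigma\ge\sigma_{\rm lo}]\le4T/\sigma_{\rm lo}^2=4T^2/\eta^2.$$

**The terms $m_s$.** Put $\sigma_{\rm hi}^2=\max\{\sigma_{\rm lo}^2,e^{-\epsilon N}\}$. Split $m_s=a_s+b_s$ into the contributions of $\sigma_s\ge\sigma_{\rm hi}$ and of $\sigma_{\rm lo}\le\sigma_s<\sigma_{\rm hi}$. Jensen's inequality and Lemma 4.5 give
$$a_s^2\le\mathbb E'[F_s\mid z,\theta],\qquad F_s=t^2\tau_s^2(2\kappa|g_n^s|-\kappa^2)\mathbf 1\{\sigma_s\ge\sigma_{\rm hi}\}.$$
The $F_s$ are i.i.d. and do not depend on the protocol. They satisfy
$$\mathbb EF_s\le\kappa^2t^2(1+\ln\sigma_{\rm hi}^{-2})\le\kappa^2t^2(L+C_\eta),\qquad \operatorname{Var}\sum_sF_s\le CS\epsilon^4/\sigma_{\rm lo}^2\le C_\eta T^2.$$
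Conditional expectation does not increase variance, so $\mathbb E'(\sum_sa_s^2-\kappa^2t^2SL)_+\le C_\eta T$.

The term $b_s$ vanishes unless $\sigma_{\rm hi}^2=e^{-\epsilon N}$. In that case $|b_s|\le\epsilon Y_s$, where $Y_s=\mathbb E'[\tau_s;\ \sigma_s<\sigma_{\rm hi}\mid z,\theta]$. We have $\mathbb E'Y_s\le2\sigma_{\rm hi}$. A user's posterior is at most $e^{\epsilon N}$ times the prior, so also $Y_s\le2e^{\epsilon N}\sigma_{\rm hi}$. Hence $\mathbb E'b_s^2\le4\epsilon^2$.

The lemma follows from $m_s^2\le(1+\eta)a_s^2+(1+1/\eta)b_s^2$. ∎

*Proof of Theorem 4.4.* (i) For a smooth density $f$ vanishing at the ends of its support, any interval of radius $a$ has mass at most
$$2a\sup f\le a\int|f'|\le a\Big(\int f'^2/f\Big)^{1/2}.\tag{8}$$
The posterior of Lemma 4.8 has $f'(\pm1)=0$, so $\mathbb E'\int f'^2/f=\mathbb E'H\le I+C_\eta T$. Take $a=\eta/(2\sqrt{I+C_\eta T})$. By (8) and Lemma 4.7, $\Pr\{|\hat\theta_n-\theta_n|<a\}\le\eta$ for every $n$.

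If $\mathrm{MAE}<a/2$, more than half of the objects have error below $a$. By Markov's inequality, this has probability at most $2\eta$.

(ii) Put $M=\eta^{-1/2}$, $\mu=\mathbb E\min\{|g|,M\}$ and $X_n=\min\{\sqrt I|\hat\theta_n-\theta_n|,M\}$. By Lemma 4.8, the quantity $\Delta$ of the posterior has mean at most $C_\eta/L=o(1)$. Lemma 4.6 then gives $\mathbb E'[\mu-X_n;\ \mathcal E]\le o(1)$, uniformly over events $\mathcal E$ determined by $(z,\theta_{-n})$. By Lemma 4.7, in the original experiment,
$$\mathbb E[\mu-X_n;\ \mathcal E]\le\sqrt\eta+o(1).$$

Let $\bar X_n=\mathbb E[X_n\mid z,\theta_1,\dots,\theta_{n-1}]$. Taking $\mathcal E=\{\bar X_n<\mu\}$ gives $\mathbb E(\mu-\bar X_n)_+\le\sqrt\eta+o(1)$. The variables $X_n-\bar X_n$ are martingale differences, so their average has variance at most $M^2/N=o(1)$. Therefore
$$\mathbb E(\mu-\sqrt I\,\mathrm{MAE})_+\le\sqrt\eta+o(1).$$
On the event in (ii), $\mu-\sqrt I\,\mathrm{MAE}\ge\mu-a\kappa\sqrt{1+\eta}$. This tends to $(1-a)\kappa>0$ as $\eta\to0$. We apply Markov's inequality, let $L\to\infty$, and then let $\eta\to0$. ∎

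We can now state the main result.

**Theorem 4.9 (Optimal Utility-Privacy Trade-off).** *Fix $\beta\in(0,1)$ and let Assumption 2.3 hold. Write $\asymp$ for equality up to factors depending only on $\beta$.*

*(a) For every $N\ge1$,*
$$\alpha^*\asymp\frac1{\epsilon\sqrt{\lambda_1S\,\big(1+\min\{\epsilon N,\ \ln(S\epsilon^2)\}\big)}}.$$

*(b) As $L\to\infty$,*
$$(1-o(1))\frac{\coth(\epsilon/2)}{\sqrt{\lambda_1SL}}\le\alpha^*\le(1+o(1))\frac{\coth(\epsilon/2)}{\sqrt{\lambda_1SL'}}.$$
*The leading terms differ by a factor of at most $\sqrt{8/7}<1.07$. They agree asymptotically if $\epsilon\to0$ or $(1-\epsilon/8)\epsilon N\ge\ln(S\epsilon^2)$.*

*(c) If $\lambda_1R^2\ge4\ln(8N/(1-\beta))$, then $\alpha_1^*\asymp1/(\epsilon\sqrt{\lambda_1S})$.*

*The upper bounds in (a) and (b) use at most two rounds.*

*Proof.* Both algorithms are private by Theorem 4.3. Part (b) follows from Theorem 4.1(ii) with $\eta$ arbitrarily small, and from Theorem 4.4(ii).

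Run on all users, Algorithm 1 has $(C/(\beta\sqrt T),\beta)$-utility by Theorem 4.1(i) and Markov's inequality. This gives the upper bound in (c), and in (a) for bounded $L$. For large $L$, the upper bound in (a) follows from (b). The lower bound in (a) is Theorem 4.4(i) with $\eta=(1-\beta)/4$. The lower bound in (c) is proved in Appendix A. ∎

We make three observations.

1. For large $L$, a crowd of $S$ users of unknown quality is worth about $LS$ identical users with the same mean variance.
2. With known variances and no privacy, the inverse-variance weighted mean has mean absolute error asymptotic to $\kappa/\sqrt{\lambda_1S\ln S}$. Indeed, $\sum_s\sigma_s^{-2}/(\lambda_1S\ln S)\to1$ in probability. For fixed $\epsilon$ and enough objects, privacy and ignorance of the variances together therefore cost exactly the factor $\sqrt{\pi/2}\coth(\epsilon/2)$. This is the factor that privacy alone costs for identical users [4].
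3. Under the condition in (c), feedback from the server improves the order of the error exactly when $L\to\infty$.

## 5 Related Work

The closest work is that of Li et al. [1], whose data model we use. Sun et al. [2] introduced cell LDP for truth inference and analyzed three one-round mechanisms. They also handle missing answers, which we do not. Like the bound in [1], their error bounds do not vanish as the crowd grows. Related per-coordinate notions of privacy are studied in [6, 7].

Locally private estimation of a Gaussian mean from identically distributed users is treated in [3, 4, 5]. Refining a rough estimate with randomized signs [8] is the approach of [3, 4], and [4] proves that it is efficient for $\epsilon\le1.04$. Without privacy, estimating a common mean under unknown unequal variances is called entangled mean estimation; see [9] and its references. We are not aware of an earlier optimal rate for locally private aggregation in which the users' precisions must be learned from the protected data.

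Several of our tools are adapted from earlier work. Step 2 of Algorithm 2 is the exponential mechanism [10] for a median, as in [11]. Checking a proposed scale before releasing an answer is in the spirit of propose-test-release [12]. The factorization (7), and hybrid arguments like that of Lemma 4.7, are used for fully interactive protocols in [13]. Lower bounds through Fisher information under LDP appear in [14]. Lemma 4.6 is a robust one-dimensional relative of Caffarelli's contraction theorem [15], and its proof uses the profile $f\circ F^{-1}$ studied by Bobkov [16].

## 6 Conclusions

We determined the optimal order of the error of locally private truth discovery in the model of Li et al. The benefit of weighting is governed by $\min\{\epsilon N,\ln(S\epsilon^2)\}$, and one round of feedback suffices to obtain it. The leading constant is exact for small $\epsilon$ and for many objects. In the remaining regime, a gap of less than 7% is open.

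Our results concern pure privacy of each reading, with $\epsilon\le1$ and known $\lambda_1$. The sharp constant is asymptotic in $L$, and we have not evaluated the mechanism experimentally.

## Appendix A: Special Case of One Round

*Proof of Theorem 4.1(i).* If $T\le C_\eta$, then $R$ is bounded in terms of $\eta$ and the claim is trivial. So assume that $T$ is large. All groups are then nonempty, since $K\le3T^{1/3}$.

Fix $n$. From $\mathbb Ee^{i\omega x_n^s}=e^{i\omega\theta_n}/(1+\omega^2/2)$, we see that $\mathbb E\zeta_j$ has argument $2^{-j}\theta_n$ and modulus at least $2t/3$. The angle $a_j\in[0,\pi]$ between $\zeta_j$ and its mean is at most $\pi|\zeta_j-\mathbb E\zeta_j|/|\mathbb E\zeta_j|$. Hence $\mathbb Ea_0^2\le C_\eta/T$, and Hoeffding's inequality gives
$$\Pr\{\max_ja_j>1\}\le4(K+1)\exp(-T^{2/3}/C_\eta).$$

Suppose that all $a_j\le1$. We show by induction that the error before level $j$ is at most $2^{j+1}$, which holds for $j=K$. One point of the level-$j$ lattice lies at distance $2^ja_j$ from $\theta_n$. It is within $3\cdot2^j<\pi2^j$ of the current estimate, so it is selected, and the induction continues. The final error is at most $a_0$.

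Otherwise the error is at most $2R\le2\exp(T^{1/3})$. This event contributes at most $C_\eta/T$ to the mean squared error. ∎

*Proof of the lower bound in Theorem 4.9(c).* We use a prior under which a user cannot separate their own noise from the spread of the truths. Draw $v$ uniformly from $[1,2]$, and then draw the $\theta_n$ independently from $\mathcal N(0,v)$. Then
$$\Pr\{\theta\notin[-R,R]^N\}\le2Ne^{-R^2/4}\le(1-\beta)/4.$$

Fix $n$. Reveal to the server $v$, $\theta_{-n}$, all the variances, and all readings of the other objects. For one user, let $\nu$ be the law of the message when the $n$-th reading is $0$. Let $q^z(x)\in[e^{-\epsilon},e^\epsilon]$ be the density of message $z$ with respect to $\nu$ when that reading is $x$. Both depend only on the seed and the user's other readings.

Write $q_a^z(x)=\mathbb Eq^z(x+\sqrt a\,g)$. If the user's variance is $a$, the Fisher information of the message about $\theta_n$ is at most
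$$e\int(q_a^z)'(\theta_n)^2\,d\nu(z).$$

Put $b=v+a$. Given $(a,b)$, the user's other readings have law $\mathcal N(0,b\,\mathrm{Id})$, which does not involve $a$. They are independent of $\theta_n\sim\mathcal N(0,b-a)$. The density of $(a,b)$ is at most $e^{-(b-2)_+}\mathbf 1\{b\ge1,\ 0<a<b\}$. The Itô isometry gives
$$\int_0^b\mathbb E\big[(q_a^z)'(\sqrt{b-a}\,g)^2\big]\,da=\operatorname{Var}q^z(\sqrt b\,g)\le\sinh^2\epsilon\le2\epsilon^2.$$
Since $\int_1^\infty e^{-(b-2)_+}db=2$, the mean Fisher information of one message is at most $4e\epsilon^2\le11\epsilon^2$.

The messages are conditionally independent, so their informations add, and the prior adds $1/v\le1$. The posterior $f$ of $\theta_n$ therefore satisfies $\mathbb E\int f'^2/f\le1+11T$.

Let $\alpha=(1-\beta)/(8\sqrt{1+11T})$. By (8), each error is below $2\alpha$ with probability at most $(1-\beta)/4$. As before, $\Pr\{\mathrm{MAE}<\alpha\}\le(1-\beta)/2$. But $(\alpha,\beta)$-utility would make this probability at least $3(1-\beta)/4$. Hence $\alpha_1^*\ge\alpha$. ∎

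## Appendix B: Proofs of Lemmas 4.5 and 4.6

*Proof of Lemma 4.5.* Rescale so that $q=1+t\phi$ with $|\phi|\le1$. If $\mathbb E\chi(g)=0$, then $|\mathbb E_q\chi|\le\frac t{1-t}\mathbb E|\chi|\le\epsilon\,\mathbb E|\chi|$. This gives the first two bounds.

For the third, put $a=\mathbb E\phi$, $b=\mathbb E[|g|\phi]/\kappa$ and $c=\mathbb E[g\phi]/\kappa$. By reflection, assume $c\ge0$. After clearing denominators, the claim reads
$$c^2\le(1+tb)^2-t^2(a-b)^2.$$
Let $\rho=1-\operatorname{sign}(g)\phi\in[0,2]$ and $d=1-c=\mathbb E[|g|\rho]/\kappa\in[0,1]$. Since $b=-\mathbb E[g\rho]/\kappa$, we have $|b|\le d$. It therefore suffices to prove
$$t^2(a-b)^2\le(1-td)^2-(1-d)^2=(1-t)\,d\,\big(2-(1+t)d\big).\tag{9}$$
We use $t\le\tanh(1/2)<0.463$.

If $d\ge1/2$, the right side of (9) is at least $(1-t)^2/2>0.14$. By Cauchy–Schwarz, the left side is at most $t^2\,\mathbb E(1-|g|/\kappa)^2=t^2(\pi/2-1)<0.13$.

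If $d\le1/2$, put $a_\pm=\mathbb E[\rho;\ \pm g>0]$ and $d_\pm=\mathbb E[|g|\rho;\ \pm g>0]/\kappa$. A measure on a half-line with density at most $\kappa$ and mass $a_\pm$ has first absolute moment at least $a_\pm^2/(2\kappa)$. So $a_\pm^2\le4d_\pm/\pi$. Also $d_\pm^2\le d_\pm$, and hence $(a_\pm-d_\pm)^2\le4d_\pm/\pi$.

From $a-b=(a_--d_-)-(a_+-d_+)$ and $d=d_++d_-$, we get $(a-b)^2\le8d/\pi$. The left side of (9) is then at most $0.55d$, and the right side is at least $0.68d$. ∎

*Proof of Lemma 4.6.* Rescale so that $I=1$. Let $F$ and $\Phi$ be the distribution functions of $f$ and $g$. On $(0,1)$, define $P=f\circ F^{-1}$ and $P_0=\Phi'\circ\Phi^{-1}$. Both tend to zero at the endpoints, and
$$PP''=(\ln f)''\circ F^{-1},\qquad P_0P_0''=-1.$$
Thus $\rho=(-PP''-1)_+$ has integral $\Delta$.

Fix $\gamma>0$. On a component of the open set $\{P-P_0>\gamma\}$,
$$(P-P_0)''\ge-\frac{1+\rho}P+\frac1{P_0}\ge-\frac\rho\gamma.$$
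At the ends of the component, $P-P_0=\gamma$. The Green function of an interval of length at most one is at most $1/4$. Therefore $P-P_0\le\gamma+\Delta/(4\gamma)$ everywhere. Optimizing over $\gamma$ gives $P\le P_0+\sqrt\Delta$.

The length of an interval of $f$-mass $k$ is at least the integral of $1/P$ over some interval of length $k$. Since $P_0$ is symmetric and unimodal, the $k$-quantile of $|x-a|$ under $f$ is at least
$$\int_{1/2}^{(1+k)/2}\frac{du}{P_0(u)+\sqrt\Delta}.$$
As $\Delta\downarrow0$, this increases to $\Phi^{-1}((1+k)/2)$, the $k$-quantile of $|g|$. We truncate at $M$, integrate over $k$, and apply monotone convergence. ∎
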